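# The Communication Cost of Column Pivoting in Low-Rank Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized unpivoted QLP and related methods rest on the belief that column pivoting forces communication. We prove a worst-case form of this belief for the truncated factorization. The proof covers randomized algorithms with unlimited local computation. Let the columns, or the rows, of an $n\times n$ matrix with $O(\log n)$-bit entries be divided evenly between two processors. For $C\log n\le k\le n/C$, finding the first $k$ Businger–Golub pivots takes $\Omega(k/\log n)$ rounds or $\Omega(n^2/\log^3n)$ bits. Up to logarithms, these are the costs of the textbook algorithm and of sending the whole matrix. Out of core, $\Omega(k)$ passes are needed if fast memory holds $nk\,\mathrm{polylog}\,n$ bits and $k\le n^{1/2-\gamma}$ for a fixed $\gamma>0$. The bounds hold on matrices with $\sigma_{k+1}\le\sigma_k/n$, whose truncated singular value decomposition (SVD) can be found to any fixed inverse-polynomial accuracy in $O(1)$ passes. For $C\log n\le k\le n^{o(1)}$ we also treat approximate pivots with relative tolerance $n^{-a}$. Their cost in fewer than $ck/\log n$ rounds is $n^{\min(2,1+2a)+o(1)}$ bits.

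## I. Introduction

Low-rank factorizations are classically obtained by truncating the SVD, the pivoted QR decomposition [2], or the pivoted QLP decomposition [3]. The last two begin with the rule of Businger and Golub: take the column farthest from the span of those already taken. The usual implementation revisits the matrix once for every pivot. Three lines of work avoid this expense:

1. Tournament pivoting changes the rule [4].
2. Randomized pivoting applies the rule to a sketch [5]–[7].
3. Randomized Unpivoted QLP (RU-QLP), analyzed by Kaloorazi *et al.* [1], uses no pivots.

All three give up the classical pivots. The cost of the usual implementation does not show that this is necessary, since another algorithm might predict many pivots at once. This paper shows that, in the worst case, the sacrifice is necessary.

### A. Applications

The same rule selects columns for interpolative decompositions and drives the pivoted Cholesky approximation of kernel matrices. Our bounds apply whenever such a computation must reproduce the greedy pivots on general inputs held out of core or across a parallel machine. They also apply to the first permutation of a truncated pivoted QLP.

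### B. Contributions

- **Rounds.** For $C\log n\le k\le n/C$, finding $k$ pivots takes $\Omega(k/\log n)$ rounds unless $\Omega(n^2/\log^3n)$ bits are exchanged.
- **Passes.** For $k\le n^{1/2-\gamma}$ and fast memory close to the size of the factors, the $k$ passes of the textbook algorithm are optimal up to a factor depending on $\gamma$.
- **Separation from the SVD.** Both bounds hold on matrices with a large spectral gap. On these, twelve passes of RU-QLP give the truncated SVD to an accuracy finer than the tolerance allowed in the pivots.
- **Approximate pivots.** For $C\log n\le k\le n^{o(1)}$ and fewer than $ck/\log n$ rounds, the better of sketching and sending the whole matrix is optimal up to a factor $n^{o(1)}$.

The proof has two parts. Pivoting on a numerically low-rank matrix can execute a program that follows a path through two permutations stored in the small part of the matrix. Following such a path in few rounds costs a number of bits linear in the size of the permutations.

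### C. Overview

Section II fixes the model and reviews earlier work. Section III constructs the matrices. Section IV states the results, and Section V discusses their scope. The main proofs are in the appendices.

## II. Background

### A. Notation and Conventions

Logarithms are to base 2. The columns of $\mathbf A$ are $\mathbf a_i$, its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $[\mathbf A]_k$ is its truncated SVD. We write $\mathbf e_i$ for coordinate vectors and $\mathbf 1$ for the all-ones vector.

For an index set $S$, let $\rho_i(S)$ be the distance from $\mathbf a_i$ to the span of the columns in $S$. A sequence $i_1,\dots,i_k$ is **$\varepsilon$-greedy** if, for each $j$ and $S=\{i_1,\dots,i_{j-1}\}$,

$$\rho_{i_j}(S)\ge(1-\varepsilon)\max_i\rho_i(S).$$

The Businger–Golub pivots, with any rule for ties, are the case $\varepsilon=0$.

For $0<\eta\le1$, let $\mathcal A(n,k,\eta)$ be the set of nonzero real $n\times n$ matrices that satisfy

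$$\sigma_{k+1}\le\eta\,\sigma_k,\qquad \sigma_1\le4\sqrt k\,\sigma_k, \tag{1}$$

and whose entries lie in $[-1,1]$ and have at most $C_0\log(n/\eta)$ binary places. Here $C_0$ is a sufficiently large absolute constant.

We use two models.

*Distributed model.* The columns of $\mathbf A$ are divided between processors A and B, each receiving at least $n/4$ of them, or the rows are divided in this way. In a **round**, each processor sends one self-delimiting message. Local computation and shared random bits are free. At the end, a designated processor must know the output. Rounds and total bits are counted in the worst case. Lower bounds carry over to larger machines whose processors can be put into two teams that divide the matrix in this way.

*Out-of-core model.* The matrix is stored by columns or by rows. The algorithm has $M$ bits of fast memory, which hold the output at the end. A **pass** sweeps through the storage in order and may overwrite it.

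### B. Deterministic Methods

The communication bounds of Ballard *et al.* [8] concern algorithms that perform the classical arithmetic operations. They apply to unpivoted factorizations as well, so they do not isolate the cost of pivoting. Vavasis [9] proved that Gaussian elimination with pivoting is P-complete, which is conditional evidence that it is sequential.

The classical pivots can be computed efficiently in favorable cases, including tall matrices [10] and many wide ones [11]. Recent analyses of the rule [12], [13] address its accuracy.

### C. Randomized Methods

RU-QLP [1] draws a Gaussian matrix $\mathbf\Phi$ and forms an orthonormal basis $\mathbf P$ for the range of $(\mathbf A^T\mathbf A)^q\mathbf A^T\mathbf\Phi$. It then factors $\mathbf A\mathbf P\mathbf P^T$ by unpivoted QR decompositions, using $2q+2$ passes in all. Randomized pivoting [5]–[7] chooses columns from a sketch $\mathbf\Omega\mathbf A$ and obtains approximately greedy pivots.

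### D. Lower-Bound Methods

The closest precedent is the pass lower bound of Assadi, Chen and Khanna [14] for another greedy object, the lexicographically first maximal independent set. Like ours, it uses a form of pointer chasing.

For $\tau$ steps through functions on $D$ points, the bounds in [15]–[17] rule out saving even one round, but their main term is at most of order $D/\tau$. We need order $D$. We obtain it by using permutations and giving up a constant factor in the rounds.

Our argument follows Mao, Yang and Zhang [17] in applying the density-restoring partition of [18] to pointer chasing. Dense distributions of permutations also appear in [19]. The added observation is that the known pieces of a permutation path are disjoint, which bounds the expected progress per message.

## III. Matrices Whose Pivots Run a Program

### A. Description

A **selection process** has $J$ items, partitioned into $G$ groups. Its data are:

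- an initial vector $\mathbf y_*\in\mathbb Z^{J_0}$;
- a tag $\mathbf x_a$ and an update $\mathbf y_a$ in $\mathbb Z^{J_0}$ for each item $a$;
- numbers $T(a,b)\in\{0,\pm1\}$ for each pair of items.

After $a_1,\dots,a_i$ have been selected, item $b$ has the integer score

$$\mathrm{sc}(b)=\mathbf x_b^T\Big(\mathbf y_*+\sum_{j\le i}\mathbf y_{a_j}\Big)+\sum_{j\le i}T(a_j,b).$$

An item is *available* if no item of its group has been selected. A **run** repeatedly selects an available item of largest score, breaking ties arbitrarily.

Suppose that all the vectors above have norm at most $w$, where $w\ge1$ is a power of two. Suppose that each row $T(a,\cdot)$ has at most $d$ nonzero entries, where $d\ge1$. Suppose also that

$$2G+1\le k\le n/2,\qquad 2J+1\le n/4,\qquad k+J+J_0+2\le n. \tag{2}$$

Take powers of two $K\in[k,2k)$ and $\hat d\in[d^{1/4},2d^{1/4})$, and put

$$\theta=\frac1{4K},\qquad \nu=\frac{2^{-14}}{K^2w^3\hat d},\qquad \zeta=16Kw^2\nu^2.$$

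Let $\delta$ be the largest power of two not exceeding $\eta/(64Kw)$.

Each column of the matrix $\mathbf A$ has the form

$$(1,\ \mathbf e_g,\ \delta\mathbf z,\ \mathbf 0)\in\mathbb R^n. \tag{3}$$

Here $g\in\{1,\dots,k\}$ is its *color*, and $\mathbf z\in\mathbb R^{J+1}\oplus\mathbb R^{J_0}$. The first summand has one coordinate for each item and one more, labeled $*$. There are four kinds of columns:

| Column | Vector $\mathbf z$ |
|---|---|
| Start | $\big(2\mathbf e_*,\ -(\zeta/\nu)\mathbf y_*\big)$ |
| Listener of item $a$ | $\big(\mathbf e_a,\ \nu\mathbf x_a\big)$ |
| Speaker of item $a$ | $\big(-(1-\theta)\mathbf e_a-\zeta\sum_bT(a,b)\mathbf e_b,\ -(\zeta/\nu)\mathbf y_a\big)$ |
| Filler | $\mathbf 0$ |

The start uses one color. Each group uses two further colors, one for its listeners and one for its speakers. The remaining $n-2J-1$ columns are fillers, spread as evenly as possible over all $k$ colors.

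### B. Intuition

At $\delta=0$ the matrix has rank $k$. A pivot then eliminates its own color and leaves all unused colors tied. For small $\delta$, after $j$ pivots, the tie is resolved by the distance from $\mathbf z$ to $(j+1)^{-1}\sum_{p\in S}\mathbf z_p$.

This interaction is symmetric, whereas a program has a direction. Giving each item two columns removes the symmetry. Its listener competes on the current score. If the listener wins, its speaker is forced to be the next pivot, and the speaker applies the update.

## IV. Theoretical Analysis

### A. The Pivots Execute the Process

**Theorem 1.** *Under the assumptions of Section III-A, the matrix $\mathbf A$ satisfies (1). If*

$$0\le\varepsilon\le2^{-49}\eta^2(kw)^{-6}d^{-1/2},$$

*then every $\varepsilon$-greedy sequence begins with the start, followed by the listener and the speaker of each of $a_1,\dots,a_G$ in turn, where $a_1,\dots,a_G$ is a run.*

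*Proof.* See Appendix A.

### B. A Bound for Following Two Permutations

Let $V$ and $W$ be disjoint sets of size $D$. Processor A holds a bijection $f_A:V\to W$, and processor B holds a bijection $f_B:W\to V$. The *path* from $v_1\in V$ applies them alternately.

**Theorem 2.** *Let $f_A,f_B$ be independent and uniformly random, and fix $v_1$. Suppose that a deterministic protocol sends at most $r$ messages, one at a time, with at most $B$ bits in total. The probability that a list determined by its transcript gives the first $\tau$ edges of the path is at most*

$$\frac{10(B+2r)}D+\frac{2r}\tau+\frac{\tau+3}D. \tag{4}$$

*Proof.* See Appendix B.

### C. Bounds for Rounds and Passes

The following theorem is the main result. The parameter $d$ trades the tolerance against the bits, and $s$ trades the rounds against the bits.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $d\le n$, $s$ and $k$ be positive integers, let $0<\eta\le1$, and suppose that*

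$$\frac{C\log n}s\le k\le\frac d{C2^s},\qquad 0\le\varepsilon\le\frac{c\,\eta^2}{(k\log n)^6\sqrt d}.$$

*Suppose that, for each $\mathbf A\in\mathcal A(n,k,\eta)$, a distributed algorithm returns an $\varepsilon$-greedy sequence of length $k$ with probability at least $2/3$. Then it uses*

$$\text{at least }\ \frac{c\,ks}{\log n}\ \text{ rounds}\qquad\text{or}\qquad\text{at least }\ \frac{c\,nd}{2^s\log^3n}\ \text{ bits}. \tag{5}$$

*The same holds if the input divided between the processors is $\mathbf A^T\mathbf A$.*

*Proof.* See Appendix C.

The last assertion covers pivoted Cholesky, because the diagonal of the Schur complement of $\mathbf A^T\mathbf A$ consists of the numbers $\rho_i(S)^2$.

**Corollary 1.** *Consider exact pivots on $\mathcal A(n,k,\eta)$, with $n$ sufficiently large.*

1. *For $C\log n\le k\le n/(2C)$, they require $\Omega(k/\log n)$ rounds or $\Omega(n^2/\log^3n)$ bits.*
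2. *For fixed $0<\gamma<1$ and $C_\gamma\le k\le n^{1-\gamma}$, they require $\Omega_\gamma(k)$ rounds or at least $n^{2-\gamma}$ bits.*

*When $\eta=1/n$, both statements also hold with tolerance $\varepsilon=n^{-9}$.*

*Proof.* Take $d=n$, with $s=1$ and $s=\lfloor(\gamma/2)\log n\rfloor$, respectively. ∎

**Corollary 2.** *Under the parameter restrictions of Theorem 3, an out-of-core algorithm with the same guarantee needs at least*

$$\frac c2\min\Big\{\frac{ks}{\log n},\ \frac{nd}{2^sM\log^3n}\Big\}$$

*passes. In particular, fix $0<\gamma<1/2$ and let $n$ be large. If $C_\gamma\le k\le n^{1/2-\gamma}$ and $M\le n^{1+\gamma}k$, then exact pivots require $\Omega_\gamma(k)$ passes.*

*Proof.* Give each processor one half of the storage. A pass is simulated by handing over the fast memory twice, which costs two rounds and $2M$ bits. Apply (5). For the second statement, take $d=n$ and $s=\lfloor(\gamma/2)\log n\rfloor$. ∎

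### D. Tightness and Comparison with the SVD

The following upper bounds are standard. We record them in our model for comparison.

**Proposition 1.** *Let $\mathbf A\in\mathcal A(n,k,\eta)$ with $1/n\le\eta\le1$.*

1. *Exact pivots can be found with $k$ rounds and $O(nk\log n)$ bits, or with one round and $O(n^2\log n)$ bits.*
2. *For $0<\varepsilon<1$, an $\varepsilon$-greedy sequence can be found with probability $0.9$ using one round and $O(nk\varepsilon^{-2}\log^2n)$ bits.*
3. *If $\eta=1/n$ and $q$ is fixed, RU-QLP with $k$ samples uses $2q+2$ rounds and $O_q(nk\log n)$ bits. With probability $0.9$,*
$$\|\mathbf A\mathbf P\mathbf P^T-[\mathbf A]_k\|_2=O(n^{-2q})\,\|\mathbf A\|_2.$$

*Proof.* 1) If the columns are divided, each processor sends its best remaining column in each round. If the rows are divided, they first exchange partial squared column norms, and then partial inner products with each new pivot. Alternatively, one processor sends all its data.

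2) A scaled random sign matrix with $O(\varepsilon^{-2}(k+\log(1/p)))$ rows preserves all norms in a fixed $k$-dimensional subspace within $1\pm\varepsilon/2$, except with probability $p$ [21]. Apply this to the at most $n^k$ spans of $k$ columns. All the relevant distances $\rho_i(S)$ are then preserved within the same factors, so the greedy pivots of the sketch are $\varepsilon$-greedy for $\mathbf A$.

3) Let $\mathbf U_k,\mathbf V_k$ hold the leading singular vectors. With probability $0.9$, we have $\|\mathbf\Phi\|_2=O(\sqrt n)$ and $\|(\mathbf U_k^T\mathbf\Phi)^{-1}\|_2=O(\sqrt k)$ [20]. These bounds survive rounding $\mathbf\Phi$ to $O(\log n)$ bits. The tangent of the largest angle between the ranges of $\mathbf P$ and $\mathbf V_k$ is therefore $O(\eta^{2q+1}\sqrt{nk})$. Now use $[\mathbf A]_k=\mathbf A\mathbf V_k\mathbf V_k^T$. Each of the $2q+2$ products takes one round. Postponing orthonormalization to the end keeps all transmitted numbers exact and $O_q(\log n)$ bits long. ∎

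Thus, on $\mathcal A(n,k,1/n)$, twelve rounds or passes give the truncated SVD to relative accuracy $O(n^{-10})$. Pivots with tolerance $n^{-9}$ remain subject to Corollary 1.

**Corollary 3.** *Fix $a>0$, and let $\varepsilon=n^{-a}$ and $C\log n\le k\le n^{o(1)}$. For $1\le r<ck/\log n$, the least number of bits with which an $r$-round algorithm finds an $\varepsilon$-greedy sequence on $\mathcal A(n,k,1/2)$, with probability $2/3$, is*

$$n^{\min(2,\,1+2a)+o(1)}.$$

*Proof.* The upper bound follows from Proposition 1. For the lower bound, use Theorem 3 with $s=1$ and the largest admissible $d$, which is $n^{\min(1,2a)-o(1)}$. ∎

## V. Conclusion

In the ranges stated above, an algorithm that reproduces the Businger–Golub pivots must, up to logarithmic factors, synchronize once per pivot or communicate the whole matrix. A large spectral gap does not help, although it makes the truncated SVD cheap. This justifies relaxing the pivot rule, or dropping it as RU-QLP does.

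The results are asymptotic and worst-case, and the constants have not been optimized. The hard matrices contain near ties, as Proposition 1 shows they must. The bounds do not say that a good set of columns is hard to find, and they place no restriction on algorithms that can afford to exchange the whole matrix. Removing the logarithmic losses, and finding the exact dependence of the tolerance on $k$, remain open.

## Appendix A. Proof of Theorem 1

**Sizes of the vectors.** Put $\xi=\theta/64$. The definitions give

$$\nu w\le\xi,\qquad \zeta w/\nu\le\xi/4,\qquad \zeta\sqrt d\le\xi/4.$$

Call $2\mathbf e_*$, $\mathbf e_a$, $-(1-\theta)\mathbf e_a$ and $\mathbf 0$ the *main parts* of the four kinds of vector $\mathbf z$. Each $\mathbf z$ is within $\xi$ of its main part, so $\|\mathbf z\|\le3$. Apart from the start with itself, every inner product of two such vectors is within $4\xi$ of that of their main parts.

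**Singular values.** Setting $\delta=0$ gives a matrix of rank $k$, so $\sigma_{k+1}\le3\delta\sqrt n$. Every color has at least $n/(4k)$ columns, and the $k$ rows that indicate the colors are orthogonal. Hence $\sigma_k\ge\sqrt{n/(4k)}$. Every column has squared norm at most 3, so $\sigma_1\le\sqrt{3n}$. Since $6\delta\sqrt k\le\eta$, (1) follows.

**Residual norms.** The start has $\|\mathbf z\|^2\ge4$, and every other column has $\|\mathbf z\|^2\le2$. The start therefore leads by at least $2\delta^2$ in squared norm.

Now let $S$ consist of $j\le k-1$ columns of distinct colors, including the start. A column whose color occurs in $S$ has $\rho_i(S)\le6\delta$.

Consider a column $i$ of an unused color. Let $\mathbf Z$ have the columns $\mathbf z_p$ for $p\in S$, and put $\mathbf u=\mathbf Z^T\mathbf z_i$, so that $\|\mathbf u\|_\infty\le2$. The Gram matrix of $S$ is

$$\mathbf H=\mathbf I+\mathbf 1\mathbf 1^T+\delta^2\mathbf Z^T\mathbf Z\succeq\mathbf I,$$

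and

$$\rho_i(S)^2=2+\delta^2\|\mathbf z_i\|^2-(\mathbf 1+\delta^2\mathbf u)^T\mathbf H^{-1}(\mathbf 1+\delta^2\mathbf u).$$

Since $(\mathbf I+\mathbf 1\mathbf 1^T)\mathbf 1=(j+1)\mathbf 1$ and $\|\mathbf Z\|_2^2\le9j$, we have

$$\Big\|\mathbf H^{-1}\mathbf 1-\frac{\mathbf 1}{j+1}\Big\|=\frac{\delta^2}{j+1}\|\mathbf H^{-1}\mathbf Z^T\mathbf Z\mathbf 1\|\le9\delta^2\sqrt j.$$

It follows that $\rho_i(S)^2=c_S+\delta^2\chi_i$, where $c_S=2-\mathbf 1^T\mathbf H^{-1}\mathbf 1\ge1$ does not depend on $i$, and

$$\chi_i=\|\mathbf z_i\|^2-\frac2{j+1}\sum_{p\in S}\mathbf z_p^T\mathbf z_i+E_i,\qquad |E_i|\le20\delta^2K\|\mathbf u\|_\infty. \tag{6}$$

**Which kind of column wins.** Assume inductively that the pivots so far have the asserted form. Call a speaker *pending* if its listener is the latest pivot. The color of a pending speaker is unused.

Replacing all vectors by their main parts and dropping $E_i$ changes (6) by at most

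$$4\xi+8\xi+40\delta^2K\le16\xi=\theta/4.$$

After this replacement, the values for columns of unused colors are:

- $0$ for a filler;
- $(1-\theta)^2\le1-\theta$ for a speaker that is not pending;
- $1$ for a listener;
- $(1-\theta)^2+2(1-\theta)/(j+1)\ge1+4\theta$ for a pending speaker.

So a pending speaker leads all other columns of unused colors by at least $\theta/2$ in $\chi$. If there is none, the listeners of the available items lead the other kinds by at least $\theta/2$.

**Which listener wins.** Suppose that no speaker is pending, and consider the listener of an available item $b$. Its vector $\mathbf z$ has the following inner products:

- $-\zeta\,\mathbf x_b^T\mathbf y_*$ with the start;
- $-\zeta\big(\mathbf x_b^T\mathbf y_a+T(a,b)\big)$ with the speaker of a selected item $a$;
- at most $\nu^2w^2=\zeta/(16K)$ in absolute value with a selected listener.

Its squared norm is within $\zeta/(16K)$ of 1, and $\|\mathbf u\|_\infty\le2w^2\zeta$. By (6),

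$$\Big|\chi_b-1-\frac{2\zeta}{j+1}\,\mathrm{sc}(b)\Big|\le\frac{3\zeta}{16K}+40\delta^2Kw^2\zeta\le\frac\zeta{4K}.$$

Scores are integers and $j+1\le K$. A listener whose score is not maximal therefore trails by at least $\zeta/K$ in $\chi$.

**Conclusion.** At every step, a column that would violate the asserted form has squared residual at least $\delta^2\zeta/K$ below the maximum. An $\varepsilon$-greedy pivot is at most $6\varepsilon$ below it, because all squared residuals are at most 3. Finally,

$$\frac{\delta^2\zeta}K>\frac{2^{-46}\eta^2}{(kw)^6\sqrt d}>6\varepsilon.$$

This completes the induction. ∎

## Appendix B. Proof of Theorem 2

Write $(x)_j=x(x-1)\cdots(x-j+1)$. Let $X$ be a nonempty set of bijections that all contain a partial matching $\phi$ with $m$ pairs. Call $(X,\phi)$ **spread** if every matching $\psi$ of $j$ further pairs satisfies

$$\Pr_{f\in X}[f\supseteq\psi]\le\frac{2^j}{(D-m)_j}. \tag{7}$$

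Define the potential

$$\Psi(X,\phi)=m+\log\frac{(D-m)!}{|X|}\ \ge\ m.$$

**Restoring spreadness.** Given any such pair $(X,\phi)$, choose a largest $\psi$ for which the left side of (7) is at least the right side. The empty matching qualifies. Let $X_1$ consist of the members of $X$ that contain $\psi$.

The pair $(X_1,\phi\cup\psi)$ is spread, because a violation of (7) could be used to enlarge $\psi$. The choice of $\psi$ also gives $\Psi(X_1,\phi\cup\psi)\le\Psi(X,\phi)$. Remove $X_1$ and repeat on the remainder, starting again from $\phi$. This partitions $X$ into spread parts.

Let $x_i$ be the fraction of $X$ that remains just before part $i$ is removed. That part has potential at most $\Psi(X,\phi)+\log(1/x_i)$. For a uniform member of $X$, the expected increase in potential is thus at most

$$\sum_i(x_i-x_{i+1})\log\frac1{x_i}\le\int_0^1\log\frac1x\,dx<2.$$

**Following the protocol.** We maintain a *state* consisting of the messages so far and two spread pairs $(X_A,\phi_A)$ and $(X_B,\phi_B)$. Initially the sets contain all bijections and the matchings are empty.

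After each message, restrict the sender's set to the inputs that produce this message. Then partition it as above, and keep the part that contains the actual input. Each step restricts only one input. Conditional on the state, the inputs are therefore uniform on $X_A\times X_B$.

Restricting to a message raises the expected potential by the entropy of that message given the state. These entropies sum to at most the entropy of the transcript, which is at most $B$. The number $F=|\phi_A|+|\phi_B|$ of known pairs never decreases, and by Markov's inequality its final value satisfies

$$\Pr[F>D/10]\le10(B+2r)/D. \tag{8}$$

**Progress in one message.** Let $\Gamma$ be the directed graph $\phi_A\cup\phi_B$ on $V\cup W$. Let $\kappa$ be the number of distinct edges met by following $\Gamma$ from $v_1$. We claim that, from any state with $F\le D/10$, the next message increases $\kappa$ by less than 2 in expectation.

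Suppose that A sends the message; the other case is symmetric. The new graph is contained in $f_A\cup\phi_B$. Follow this larger graph from $v_1$ until the walk stops or would repeat an edge. Call an edge of $f_A\setminus\phi_A$ a *jump*.

A jump lands at a vertex $y\in W$ that has no incoming edge in $\Gamma$. Let $\lambda(y)$ be the length of the maximal $\Gamma$-path from such a vertex. All in-degrees are at most one, so these paths are disjoint and

$$\sum_y\lambda(y)\le F. \tag{9}$$

If the successive landing points are $y_1,y_2,\dots$, then $\kappa$ increases by at most $\sum_i(1+\lambda(y_i))$.

A further jump after $y_i$ requires $\lambda(y_i)\ge1$, and it starts from a vertex determined by $y_i$. The landing points are distinct, so there are at most $F+1$ of them. A specified list $y_1,\dots,y_i$ prescribes $i$ further pairs of $f_A$. By (7), it has probability at most $(2/(D-2F))^i$.

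Sum over the lists, using (9) and $2F/(D-2F)\le1/4$. This gives

$$\Pr[\text{jump }i\text{ occurs}]\le4^{1-i},\qquad \mathbb E\big[\lambda(y_i);\ \text{jump }i\text{ occurs}\big]\le4^{-i}.$$

These bounds sum to $5/3$, which proves the claim. Summing over the messages and applying Markov's inequality, we obtain for the final state

$$\Pr[F\le D/10\text{ and }\kappa\ge\tau]\le2r/\tau. \tag{10}$$

**The output.** Suppose that finally $F\le D/10$ and $\kappa<\tau$.

If the known walk is closed, then the cycle of $v_1$ under the uniform permutation $f_B\circ f_A$ has length less than $\tau$. That length is uniform on $\{1,\dots,D\}$, so this case has probability at most $\tau/D$.

Otherwise, edge $\kappa+1$ of the path is not in $\Gamma$. By (7), the output gives it correctly with conditional probability at most $2/(D-F)\le3/D$. Adding these two bounds to (8) and (10) proves (4). ∎

## Appendix C. Proof of Theorem 3

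**Parameters.** Put $L=\lceil2\log n/s\rceil$. The hypotheses imply $s\le\log n$, so $L+2\le9\log n/s$. Let $h\ge0$ be the largest integer with

$$5(L+2)\,2^h(h+8)\le k.$$

It exists when $C$ is large. Set

$$R=2^h,\qquad \mu=h+8,\qquad t=\lfloor R\mu/8\rfloor.$$

By maximality, $k<12(L+2)R\mu$. Hence

$$t\ge\frac{ks}{1728\log n},$$

and $t\ge20$ when $C$ is large.

Let $\ell_1,\ell_2$ be the largest integers with

$$2^{\ell_1}\le\frac n{128\mu},\qquad 2^{\ell_2}\le\frac d{64\mu L2^s}.$$

The assumption $k\le d/(C2^s)$ gives $h\le\ell_2\le\ell_1$. Put $\ell=\ell_1+\ell_2$ and $D=2^\ell$. Since $\mu,L=O(\log n)$ and $t\le\mu2^{\ell_2}$,

$$D=\Omega\Big(\frac{nd}{2^s\log^3n}\Big),\qquad \frac{t\ell}D=O\Big(\frac{\log^3n}n\Big). \tag{11}$$

An *address* is a vector $v=(\alpha,\beta)\in\{\pm1\}^{\ell_1}\times\{\pm1\}^{\ell_2}$. Partition its coordinates into sets $I_1,\dots,I_L$ of size at most $s$, allowing empty sets. Let $f_A,f_B$ be permutations of the addresses, and let $v_1$ be a starting address.

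**The items.** Each side $X\in\{A,B\}$ has $L+2$ classes of items:

- a *load* class $X_0$, with an item for each $\alpha$;
- *read* classes $X_l$ for $1\le l\le L$, with an item for each $\beta$ and each $u\in\{\pm1\}^{I_l}$;
- an *unload* class $X_{L+1}$, with an item for each $\alpha$.

Every item comes in $\mu$ copies. Its *key* is $(\alpha,0)$ or $(0,\beta)$, and its *prefix* is the first $h$ signs of $\alpha$ or $\beta$. A group consists of the items with the same class, prefix and copy number. Thus

$$G=2(L+2)R\mu,\qquad J\le4\mu2^{\ell_1}+2\mu L2^{s+\ell_2}\le n/16.$$

Order the classes cyclically as $A_0,\dots,A_{L+1},B_0,\dots,B_{L+1}$.

**The scores.** Each class has one *token* coordinate and $\ell$ *address* coordinates, so $J_0=O(\log^2n)$. The tag of an item is $(1,\text{key})$ in the coordinates of its own class and zero elsewhere.

Put $N=2\ell+2$. The vector $\mathbf y_*$ has token $N$ in class $A_0$, address $v_1$ in every class of side A, and zeros elsewhere. The update $\mathbf y_a$ does the following:

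1. It subtracts $N$ from the token of its own class and adds $N$ to that of the next class.
2. It subtracts the key of $a$ from the address of its own class.
3. If $a$ is a read item, it adds $u$, padded with zeros, to the address of every class of the other side.

If $a$ is a load item of side $X$ with key $(\alpha,0)$, set $T(a,b)=1$ for every read item $b=(\beta,u)$ in a class $X_l$ such that

$$u=f_X(\alpha,\beta)|_{I_l}.$$

For an unload item with the same key, set these entries to $-1$. All other entries of $T$ are zero.

Each row of $T$ has at most $\mu L2^{\ell_2}\le d$ nonzero entries, and we may take $w=O(\log n)$. For large $n$, (2) holds. The entries in (3) have $O(\log(n/\eta))$ binary places. By Theorem 1, the matrix belongs to $\mathcal A(n,k,\eta)$. If $c$ is small enough, every $\varepsilon$-greedy sequence lists a run.

**A run follows the path.** Call $(f_A,f_B,v_1)$ *balanced* if, among the first $t$ addresses at which each permutation is evaluated along the path, no $\alpha$-prefix and no $\beta$-prefix occurs more than $\mu$ times.

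Assume balance. We show by induction that a run begins with $2t$ *turns*, alternating between the sides, each of which selects one item from every class of that side in order. The invariant is that, when side $X$ begins a turn at address $v=(\alpha,\beta)$,

$$\mathrm{sc}(b)=N\,[b\in X_0]+v^T\mathrm{key}(b)\,[b\text{ is on side }X]. \tag{12}$$

Brackets denote indicators. The invariant holds initially.

During a turn, the part of any score that does not come from the token lies in $[-\ell,\ell+1]$. Items in the class holding the token therefore beat all others. By balance, that class has an unused group with the required prefix. Within the class, a wrong key loses at least 2, whereas the contribution of $T$ is 0 or 1.

The turn thus selects the load item $\alpha$, then the read items $(\beta,f_X(v)|_{I_l})$ for $l=1,\dots,L$, and then the unload item $\alpha$. Rule 2 and the unload item return all scores on side $X$ to zero. Rules 1 and 3 establish (12) for the other side at address $f_X(v)$. This completes the induction. In particular, the read items in the run give the first $2t$ edges of the path.

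**Balance is likely.** Choose $f_A,f_B,v_1$ independently and uniformly. On each side, the first $t$ addresses are distinct except with probability at most $t/D$. Given this, they are a uniform sample without replacement, and each prefix occupies a fraction $1/R$ of the addresses. The probability of imbalance is therefore at most

$$\frac{2t}D+4R\binom t{\mu+1}R^{-\mu-1}\le\frac{2t}D+4R\,(e/8)^{\mu+1}\le\frac{2t}D+2^{-7}.$$

**The reduction.** The only entries of $\mathbf A$ that depend on $f_X$ lie in the speaker columns of side $X$ and in the rows indexed by its read items. Each side has fewer than $n/4$ columns and fewer than $n/4$ such rows. We may therefore order the rows and columns so that processor $X$ holds all columns of side $X$, or all these rows, according to the layout. Each processor can then construct its share of $\mathbf A$ from its own permutation and the public address $v_1$.

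The same is true of $\mathbf A^T\mathbf A$. Only columns of side $X$ are nonzero in the rows of its read items. An entry of $\mathbf A^T\mathbf A$ can thus depend on $f_X$ only if both of its indices belong to side $X$.

Suppose that the algorithm uses $r\le t/20$ rounds and $B\le D/100$ bits. Send the two messages of each round one after the other. Let the processor that knows the pivots decode the path and announce it in one further message of $2t\ell$ bits. For large $n$, the announcement is correct with probability at least

$$\frac23-2^{-7}-\frac{2t}D>0.6.$$

By averaging, fix the random bits and $v_1$ so that this remains true. Apply Theorem 2 with $V$ and $W$ two copies of the address set, with $2r+1$ messages, $B+2t\ell$ bits and $\tau=2t$. By (11), the success probability is at most

$$\frac{10B}D+\frac{2r+1}t+O\Big(\frac{\log^3n}n\Big)\le0.25+O\Big(\frac{\log^3n}n\Big).$$

This is a contradiction for large $n$. Hence $r>t/20$ or $B>D/100$, and the lower bounds on $t$ and $D$ give (5). ∎

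## References

[1] M. F. Kaloorazi, K. Liu, J. Chen, R. C. de Lamare, and S. Rahardja, "Randomized rank-revealing QLP for low-rank matrix decomposition," *IEEE Access*, 2023; arXiv:2209.12464.

[2] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numer. Math.*, vol. 7, 1965.

[3] G. W. Stewart, "The QLP approximation to the singular value decomposition," *SIAM J. Sci. Comput.*, vol. 20, 1999.

[4] J. Demmel, L. Grigori, M. Gu, and H. Xiang, "Communication avoiding rank revealing QR factorization with column pivoting," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[5] J. A. Duersch and M. Gu, "Randomized QR with column pivoting," *SIAM J. Sci. Comput.*, vol. 39, 2017.

[6] P.-G. Martinsson, G. Quintana-Ortí, N. Heavner, and R. van de Geijn, "Householder QR factorization with randomization for column pivoting (HQRRP)," *SIAM J. Sci. Comput.*, vol. 39, 2017.

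[7] J. Xiao, M. Gu, and J. Langou, "Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations," in *Proc. HiPC*, 2017.

[8] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Minimizing communication in numerical linear algebra," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[9] S. A. Vavasis, "Gaussian elimination with pivoting is P-complete," *SIAM J. Discrete Math.*, vol. 2, 1989.

[10] T. Fukaya, Y. Nakatsukasa, and Y. Yamamoto, "A Cholesky QR type algorithm for computing tall-skinny QR factorization with column pivoting," in *Proc. IPDPS*, 2024.

[11] R. Armstrong and A. Damle, "Collect, commit, expand: Efficient CPQR-based column selection for extremely wide matrices," preprint, 2025.

[12] M. A. Gilles, "Convergence rates for pivoted QR and LU," arXiv:2607.26863, 2026.

[13] I. C. F. Ipsen and A. K. Saibaba, "Revisiting column subset selection through the lens of submodularity," arXiv:2607.13823, 2026.

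[14] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," in *Proc. STOC*, 2019.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[16] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, vol. 29, 2020.

[17] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," in *Proc. ITCS*, 2025.

[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[19] S. Coretti, Y. Dodis, and S. Guo, "Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models," in *Proc. CRYPTO*, 2018.

[20] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

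[21] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.
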